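\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hv}{\widehat v}
\newcommand{\hQ}{\widehat Q}
\newcommand{\za}{z_\alpha}

\title{A Short Proof of the Gaussian Coverage Formulas\\
for Stable Measurement Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sensor behaves in the same way in two populations, its
readings can be used to carry conformal prediction intervals from one
to the other. \citet{Choi2026} determined the coverage lost in a
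Gaussian model when the required correction is fitted from $m$
unlabeled readings, both exactly and to order $1/m$. We give a simpler
proof under the same assumptions. The error in the fitted mean is
absorbed into the signal-to-noise ratio, and the coverage gap is
written in terms of $t=1-U/(m+1)$, where $U\sim\chi^2_{m-1}$. The
leading coefficient then follows from the identity
$\E t=\E t^2=2/(m+1)$. The proof needs no bivariate expansion,
concentration inequality, or comparison of clipped and unclipped
moments. It also improves the stated remainder from $o(m^{-1})$ to
$O(m^{-2})$ and gives a uniform bound for weak measurements. The
formulas for separate and shared corrections across contexts follow as
corollaries.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prediction intervals are often calibrated where outcomes are recorded
and then used where they are not. A pollution sensor, for instance, may
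be tested beside a reference instrument and later moved to a site
without one. If its response at a given concentration is unchanged, the
readings at the new site carry information about the new distribution
of concentrations. They can be used to fit a density ratio for weighted
conformal calibration \citep{Tibshirani2019}. Errors in this fit affect
coverage however large the calibration sample is.

\citet{Choi2026} quantified this effect for Gaussian outcomes and a
known linear sensor. The main result of that paper has two parts.
Its Proposition~2 gives the exact large-calibration coverage for $m$
target readings. Its Proposition~3 shows that the shortfall from the
nominal level is
\[
 \frac{\za\phi(\za)}m
 \left\{\frac6\kappa+\frac{1+\za^2}{2\kappa^2}\right\}+o(m^{-1}),
\]
where $\kappa$ is the signal-to-noise ratio, $\za$ is the two-sided
normal critical value, and $\phi$ is the standard normal density.
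The proof expands coverage in two variables, one for each estimation
error, and adds three corrections. Because the variance estimate is
clipped, it also uses chi-square concentration and the Cauchy--Schwarz
inequality to compare clipped and unclipped moments. We show that these
steps can be avoided.

Closely related expansions are known for the plug-in empirical Bayes
interval of \citet{Cox1975}. See \citet{Datta2002}, \citet{Basu2003},
and \citet{Yoshimori2014}. For a common mean, equal sampling variances,
and residual maximum likelihood, Theorem~1 of the last paper gives the
expression above with $5$ in place of $6$. The form of the coefficient
is therefore familiar from that literature. Those intervals concern a
unit inside the fitting sample, whereas the test pair here is new. We
do not use those results.

Several of our ingredients are also established. We follow
\citet{Choi2026} in reducing coverage to a normal residual and in using
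the independence of the sample mean and variance. Expressing a
sample-quantile event through an independent sum is classical, and
\citet{Pournaderi2026a,Pournaderi2026b} uses it for weighted conformal
prediction. Replacing a bounded function by its Taylor polynomial
inside an expectation is the delta method for moments
\citep{Cramer1946,Oehlert1992}. Our contribution is the change of
variable that makes the calculation short, and the resulting proof.
It has three features.

\begin{enumerate}[leftmargin=*,itemsep=0.4em]
\item \textbf{One sum for both calibration rules.}
Each rule retains a candidate according to the sign of the same
independent sum, up to a fixed offset. The weak law of large numbers
gives both coverage limits at once (Lemma~\ref{lem:cal}).

\item \textbf{One variable for both estimation errors.}
Estimating the mean amounts to increasing $\kappa$ to
$k=\kappa+(1+\kappa)/m$. When the fitted ratio is measured from $k$, a
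common factor cancels and only a series in one variable remains
(Propositions~\ref{prop:exact} and~\ref{prop:gap}).

\item \textbf{One remainder bound for all samples.}
The expansion holds pointwise whether or not clipping occurs, so it can
be integrated directly. No tail probability is estimated, and the
remainder is sharper (Proposition~\ref{prop:gap} and
Corollary~\ref{cor:weak}).
\end{enumerate}

The whole proof of the main result consists of Lemma~\ref{lem:cal} and
Appendices~\ref{app:exact} and~\ref{app:gap}.

\section{Gaussian measurement model and weighted calibration}
\label{sec:setup}

This section recalls the model and procedures of \citet{Choi2026}. We
first define the fitted weights and score, and then take the limit in
the calibration size.

\subsection{Prediction data and the fitted correction}

\paragraph{Source and target populations.}
The outcome $Y$ is $\N(0,1)$ under the source distribution $P$ and
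$\N(\mu,v)$ under the target distribution $Q$, with $v>0$. In both, the
sensor reading is
\[
 Z=\lambda Y+\varepsilon,\qquad \varepsilon\sim\N(0,\tau^2),
\]
where $\varepsilon$ is independent of $Y$, and $\lambda\ne0$ and
$\tau>0$ are known. The prediction input is $X=Z$. The data are $n$
calibration pairs $(X_i,Y_i)$ from $P$ and $m\ge2$ readings
$Z_j^{\rm t}$ from $Q$. Coverage is evaluated at a new pair from $Q$.
All these observations are independent.

\paragraph{Estimation.}
Let $\overline Z$ be the mean of the target readings and
$S_Z^2=m^{-1}\sum_j(Z_j^{\rm t}-\overline Z)^2$. For fixed bounds
$0<v_{\min}<v_{\max}<\infty$, set
\begin{equation}
 \hmu=\overline Z/\lambda,\qquad
 \hv=\bigl[(S_Z^2-\tau^2)/\lambda^2\bigr]_{[v_{\min},v_{\max}]},
 \label{eq:fit}
\end{equation}
where brackets denote clipping to the interval. The
\emph{location-only} fit takes $\hv=v$ instead, and the \emph{oracle}
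takes $(\hmu,\hv)=(\mu,v)$. We express variances as signal-to-noise
ratios,
\[
 (\kappa,\hk,\kappa_{\min},\kappa_{\max})
 =\frac{\lambda^2}{\tau^2}\,(v,\hv,v_{\min},v_{\max}).
\]

\paragraph{Weights and score.}
Let $\hQ$ be the target model with parameters $(\hmu,\hv)$. The weight
is $\widehat w=\mathrm d\hQ/\mathrm dP$, a ratio of two normal densities
in $y$. Under $\hQ$, the mean and variance of $Y$ given $Z=z$ are
\begin{equation}
 \hmu_{\rm pred}(z)=\hmu+\frac{\hk}{1+\hk}\left(\frac z\lambda-\hmu\right),
 \qquad
 \hv_{\rm pred}=\frac{\hv}{1+\hk}.
 \label{eq:pred}
\end{equation}
The score is $s(z,y)=|y-\hmu_{\rm pred}(z)|/\sqrt{\hv_{\rm pred}}$.

\subsection{Calibration with a large source sample}

Fix $0<\alpha<1$ and let $\za=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the
standard normal distribution function. Denote the calibration scores
and weights by $S_i$ and $w_i$, and those of a candidate pair by $s_*$
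and $w_*$. The finite weighted-quantile (FWQ) rule and the exact-rank
rule retain the candidate when, respectively,
\begin{equation}
 s_*\le\inf\left\{u:\frac{\sum_iw_i\ind\{S_i\le u\}}{\sum_iw_i}\ge1-\alpha\right\},
 \qquad
 \frac{w_*+\sum_iw_i\ind\{S_i\ge s_*\}}{w_*+\sum_iw_i}>\alpha.
 \label{eq:rules}
\end{equation}
The next lemma applies the quantile device credited in
Section~\ref{sec:intro}. It allows a general input $X$, so it also
covers models with context.

\begin{lemma}[Large-calibration limit]
\label{lem:cal}
Fix a probability distribution $\hQ$ with positive, finite density
$\widehat w$ relative to $P$, and let $Q\ll P$. Suppose the score is
$|W|$, where $W=W(X,Y)$ is standard normal under $\hQ$. Under either
rule in \eqref{eq:rules}, target coverage tends to $Q\{|W|\le\za\}$ as
$n\to\infty$.
\end{lemma}

\begin{proof}
The FWQ condition says that
$\sum_iw_i\ind\{S_i<s_*\}<(1-\alpha)\sum_iw_i$. Both rules therefore
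have the form
\[
 \theta+\sum_{i=1}^n w_i\bigl(\ind\{S_i\ge s_*\}-\alpha\bigr)>0,
\]
with $\theta=0$ for FWQ and $\theta=(1-\alpha)w_*$ for exact ranks.
For a fixed candidate, the summands are independent, identically
distributed, and integrable, with mean
$\hQ\{|W|\ge s_*\}-\alpha=2\Phi(\za)-2\Phi(s_*)$. By the weak law of
large numbers, the probability of retention tends to one if $s_*<\za$
and to zero if $s_*>\za$. Since $Q\ll\hQ$, equality has $Q$-probability
zero. Bounded convergence completes the proof.
\end{proof}

\section{Exact coverage, estimation error, and context}
\label{sec:results}

This section states the coverage formulas and explains the change of
variable behind their proof. We treat fixed $m$ first, then large $m$,
and finally several contexts.

\subsection{Coverage with a finite target sample}

Let $C_m$ be the limit as $n\to\infty$ of the target coverage of the fit
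\eqref{eq:fit}, averaged over the $m$ readings. Its \emph{gap} is
$\Delta_m=1-\alpha-C_m$. Define $C_m^{\rm loc}$ and $\Delta_m^{\rm loc}$
in the same way for the location-only fit, and put
\begin{equation}
 k=\kappa+\frac{1+\kappa}m .
 \label{eq:k}
\end{equation}
The following is Proposition~2 of \citet{Choi2026}, together with the
one-dimensional integral from its proof, written in signal-to-noise
units.

\begin{proposition}[Exact coverage]
\label{prop:exact}
Fix $m\ge2$ and use either rule in \eqref{eq:rules}. As $n\to\infty$,
target coverage conditional on $(\hmu,\hv)$ tends to
\begin{equation}
 \begin{gathered}
 \Phi\left(\frac{\za\sqrt{\hv_{\rm pred}}-b}{\sigma_{\rm res}}\right)
 -\Phi\left(\frac{-\za\sqrt{\hv_{\rm pred}}-b}{\sigma_{\rm res}}\right),\\
 b=\frac{\mu-\hmu}{1+\hk},\qquad
 \sigma_{\rm res}^2=\frac{v+\hk\hv}{(1+\hk)^2}.
 \end{gathered}
 \label{eq:conditional}
\end{equation}
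This is the target coverage of
$\hmu_{\rm pred}(Z)\pm\za\sqrt{\hv_{\rm pred}}$, and it equals $1-\alpha$
for the oracle. With $U\sim\chi^2_{m-1}$,
\begin{equation}
 C_m=\E\left[2\Phi\left(\za\sqrt{\frac{\hk+\hk^2}{k+\hk^2}}\right)-1\right],
 \qquad
 \hk=\left[\frac{(1+\kappa)U}m-1\right]_{[\kappa_{\min},\kappa_{\max}]}.
 \label{eq:exact}
\end{equation}
In particular, neither $C_m$ nor $\Delta_m$ depends on $\mu$. For the
location-only fit,
\begin{equation}
 C_m^{\rm loc}=2\Phi\left(\frac{\za}{\sqrt{1+1/(m\kappa)}}\right)-1<1-\alpha.
 \label{eq:loc}
\end{equation}
\end{proposition}

The proof in Appendix~\ref{app:exact} reads all three formulas from one
expression for the residual. The number $k$ is the variance of
$\lambda(Y-\hmu)/\tau$, and it accounts for the entire effect of
estimating the mean.

\subsection{Leading coverage gaps}

The next result is Proposition~3 of \citet{Choi2026}, with $O(m^{-2})$
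in place of $o(m^{-1})$.

\begin{proposition}[Leading coverage gaps]
\label{prop:gap}
Fix $\alpha$ and the model parameters, with $v_{\min}<v<v_{\max}$.
As $m\to\infty$,
\begin{equation}
 \begin{split}
 \Delta_m^{\rm loc}&=\frac{\za\phi(\za)}{m\kappa}+O(m^{-2}),\\
 \Delta_m&=\frac{\za\phi(\za)}m
 \left\{\frac6\kappa+\frac{1+\za^2}{2\kappa^2}\right\}+O(m^{-2}).
 \end{split}
 \label{eq:gap}
\end{equation}
Hence $0<\Delta_m^{\rm loc}<\Delta_m$ once $m$ is large enough.
\end{proposition}

\paragraph{Choosing the center of the expansion.}
The integrand in \eqref{eq:exact} equals $1-\alpha$ exactly when
$\hk=k$. The original proof expands around $\hk=\kappa$, so it must carry
$k-\kappa$ as a second variable. We expand around $\hk=k$. Before
clipping, $\hk=k-(1+k)t$ with $t=1-U/(m+1)$, and the ratio in
\eqref{eq:exact} reduces to
\[
 1-\frac{t}{k(1-t)^2+t^2}.
\]
The first two moments of $t$ are both $2/(m+1)$.
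Appendix~\ref{app:gap} obtains \eqref{eq:gap} from these two facts.

\paragraph{Weak measurements.}
Proposition~\ref{prop:gap} keeps $\kappa$ fixed. Rescaling $t$ in its
proof removes this restriction (Appendix~\ref{app:weak}).

\begin{corollary}[Uniform remainder]
\label{cor:weak}
Fix $\alpha$ and the ratios $v_{\min}/v<1<v_{\max}/v$. The remainder in
the expansion of $\Delta_m$ in \eqref{eq:gap} is $O\{(m\kappa^2)^{-2}\}$,
uniformly over $m\ge2$ and $0<\kappa\le1$.
\end{corollary}

The leading term thus has vanishing relative error whenever
$m\kappa^2\to\infty$ in this range, even if the sensor becomes less
informative as $m$ grows.

\subsection{Corrections across contexts}

With $K$ observed contexts, the residual has the same form within each
one. Separate fits add their leading gaps. For known variances and a
common $\kappa$, they lose $K\za\phi(\za)/(m\kappa)$ to first order.
A shared mean correction removes the factor $K$ but is biased when the
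true changes differ. These are Corollary~2 and Proposition~4 of
\citet{Choi2026}. Appendices~\ref{app:separate} and~\ref{app:shared}
state and prove them. Random context counts are handled by bounded
convergence, without an expansion of reciprocal moments.

\section{Conclusion}

The Gaussian coverage formulas of \citet{Choi2026} follow from the law
of large numbers, one normal residual, and four chi-square moments.
Centering the variance estimate at the value that also compensates for
the fitted mean reduces the expansion to one variable. Boundedness of
coverage takes care of clipping. Like the original, the proof assumes a
known Gaussian measurement mechanism and lets the calibration size tend
to infinity first.

\appendix
\section{Proofs}

The first two subsections prove the main result, and the others derive
the corollaries. We use the classical fact that, for $m$ independent
normal observations with a common mean and variance $\sigma^2$, the sum
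of squared deviations from the sample mean is distributed as
$\sigma^2\chi^2_{m-1}$ and is independent of the sample mean
\citep{Cochran1934}.

\subsection{Proof of Proposition~\ref*{prop:exact} (exact coverage)}
\label{app:exact}

\begin{proof}
Put $A=\lambda(Y-\hmu)/\tau$ and $B=\varepsilon/\tau$, so that $B$ is
standard normal and independent of $A$. By \eqref{eq:pred},
\begin{equation}
 Y-\hmu_{\rm pred}(Z)=\frac\tau\lambda\cdot\frac{A-\hk B}{1+\hk},
 \qquad
 s(Z,Y)=|W|,\qquad W=\frac{A-\hk B}{\sqrt{\hk+\hk^2}}.
 \label{eq:W}
\end{equation}
First fix the fit. Under $\hQ$ we have $A\sim\N(0,\hk)$, so $W$ is
standard normal. By Lemma~\ref{lem:cal}, coverage tends to
$Q\{|W|\le\za\}$. This is $1-\alpha$ when $\hQ=Q$. In general it is
\eqref{eq:conditional}, because the residual in \eqref{eq:W} is
$\N(b,\sigma_{\rm res}^2)$ under $Q$.

Now let the fit be random. Bounded convergence gives
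$C_m=\Prob\{|W|\le\za\}$. The variable $U=mS_Z^2/\{\tau^2(1+\kappa)\}$ is
$\chi^2_{m-1}$, is independent of $(A,B)$, and determines $\hk$ as in
\eqref{eq:exact}. Since $A=(\lambda Y-\overline Z)/\tau\sim\N(0,k)$,
\[
 W\mid U\sim\N\left(0,\frac{k+\hk^2}{\hk+\hk^2}\right).
\]
This proves \eqref{eq:exact}. For the location-only fit, $\hk=\kappa$
and the variance is $1+1/(m\kappa)$, which proves \eqref{eq:loc}.
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:gap} (leading coverage gaps)}
\label{app:gap}

\begin{proof}
For $x<1$, let $L(x)=2\Phi(\za)-2\Phi(\za\sqrt{1-x})$. Then $|L|\le1$
and $L'(x)=\za\phi(\za)\,e^{\za^2x/2}(1-x)^{-1/2}$, so near zero
\begin{equation}
 L(x)=\za\phi(\za)\left\{x+\frac{1+\za^2}4x^2\right\}+O(|x|^3).
 \label{eq:L}
\end{equation}
Proposition~\ref{prop:exact} says that
\[
 \Delta_m^{\rm loc}=L\left(\frac1{1+m\kappa}\right),
 \qquad
 \Delta_m=\E L(D),\qquad D=\frac{k-\hk}{k+\hk^2}.
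\]
The expansion of $\Delta_m^{\rm loc}$ is immediate from \eqref{eq:L}.

\emph{Change of variable.}
Put $t=1-U/(m+1)$ and $h=2/(m+1)$. Since
$\E U^j=(m-1)(m+1)\cdots(m+2j-3)$, the first four moments of $1-t$ are
$1-h$, $1-h$, $1-h^2$, and $(1-h^2)(1+2h)$. Thus
\begin{equation}
 \E t=\E t^2=h,\qquad \E t^3=h^2,\qquad \E t^4=3h^2-2h^3.
 \label{eq:moments}
\end{equation}
By \eqref{eq:k}, $(1+\kappa)/m=(1+k)/(m+1)$, so the estimate before
clipping is $k-(1+k)t$. When $\hk$ has this value,
$k+\hk^2=(1+k)\{k(1-t)^2+t^2\}$. The factor $1+k$ cancels, leaving
\begin{equation}
 D=\frac t{k(1-t)^2+t^2}=\frac{t+2t^2}k+O(|t|^3).
 \label{eq:D}
\end{equation}

\emph{Taking the expectation.}
For large $m$, $k$ lies in a fixed compact interval
$I\subset(\kappa_{\min},\kappa_{\max})$. Choose $\eta>0$ so that no
clipping occurs for $k\in I$ and $|t|\le\eta$. On this compact rectangle
$L(D)$ is smooth in $(k,t)$. Taylor's theorem in $t$, with
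\eqref{eq:L} and \eqref{eq:D}, gives
\begin{equation}
 L(D)=\za\phi(\za)\left\{\frac{t+2t^2}k+\frac{1+\za^2}{4k^2}\,t^2\right\}
 +a(k)t^3+O(t^4),
 \label{eq:pointwise}
\end{equation}
where $a(k)$ and the implied constant are bounded on $I$. The same
formula holds for $|t|>\eta$, with or without clipping, because there
$|L(D)|\le1$ and each of $1,t,t^2,t^3$ is itself $O(t^4)$. We may
therefore take expectations. By \eqref{eq:moments},
\begin{equation}
 \Delta_m=\za\phi(\za)\,h\left\{\frac3k+\frac{1+\za^2}{4k^2}\right\}+O(h^2).
 \label{eq:final}
\end{equation}
Substituting $h=2/m+O(m^{-2})$ and $k=\kappa+O(m^{-1})$ proves
\eqref{eq:gap}. The ordering of the gaps follows from that of their
leading coefficients.
\end{proof}

\subsection{Proof of Corollary~\ref*{cor:weak} (uniform remainder)}
\label{app:weak}

\begin{proof}
Put $r=1/(m\kappa^2)$. All constants below depend only on $\alpha$ and
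the two fixed ratios. Since $|\Delta_m|\le1$ and the leading term is
$O(r)$, it suffices to consider $r\le r_0$ for a small constant
$r_0\le1/2$. Then $1\le k/\kappa\le1+2r$ and $k\le2$. With $x=t/k$ and
no clipping,
\[
 \frac{\hv}v=\frac k\kappa\{1-(1+k)x\},\qquad
 D=\frac x{(1-kx)^2+kx^2}.
\]
If $r_0$ and $\eta$ are small enough, no clipping occurs for
$|x|\le\eta$, and the second expression makes $L(D)$ smooth in $(k,x)$
on $[0,2]\times[-\eta,\eta]$. The argument for \eqref{eq:pointwise} then
gives the same formula for all $x$, with its last two terms replaced by
$\widetilde a(k)x^3+O(x^4)$ for a bounded function $\widetilde a$.
By \eqref{eq:moments}, $0\le\E x^3\le4r^2$ and $\E x^4\le12r^2$. Hence
\eqref{eq:final} holds with remainder $O(r^2)$. Replacing $(h,k)$ by
$(2/m,\kappa)$ multiplies its leading term by $1+O(r)$, and so changes
it by $O(r^2)$.
\end{proof}

\subsection{Statement and proof of Corollary~\ref*{cor:separate} (separate corrections)}
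\label{app:separate}

Let $X=(C,Z)$, where the context $C\in\{1,\ldots,K\}$ has target
probabilities $\pi_c>0$ and known positive source probabilities. In
context $c$, the source outcome has a known normal distribution, and
the target follows the model of Section~\ref{sec:setup} with parameters
$\mu_c,v_c,\lambda_c,\tau_c$ and $\kappa_c=\lambda_c^2v_c/\tau_c^2>0$.
A known sensor intercept may be subtracted from $Z$, so we take it to be
zero. The distribution $\hQ$ combines the fitted conditional models
with any positive context probabilities chosen before calibration. The
score uses \eqref{eq:pred} within each context.

Let $m_c$ be the number of target readings in context $c$, with
$\sum_cm_c=m$. When the counts are random, they are multinomial with
probabilities $\pi_c$, and any prespecified procedure may be used if
some $m_c<2$. This event has probability at most
$(m+1)\sum_c(1-\pi_c)^{m-1}$. It changes averaged coverage by
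$o(m^{-1})$ and can be disregarded in the expansions below. Throughout,
$K$ is fixed and $n\to\infty$ first.

\begin{corollary}[Separate corrections]
\label{cor:separate}
Fit each context from its own readings, using either the location-only
fit or \eqref{eq:fit}. Let $g_c(j)$ be the corresponding gap from
Proposition~\ref{prop:exact} for context $c$ and sample size $j\ge2$.
Given counts $m_c\ge2$, the gap is exactly $\sum_c\pi_cg_c(m_c)$.
Suppose also that any variance being estimated lies strictly inside its
bounds. Both for counts with $m_c/m\to\pi_c$ and after averaging over
random counts, the gap is
\[
 \Delta_m^{\rm separate}=\frac1m\sum_c\gamma_c+o(m^{-1}),
\]
where $\gamma_c=\za\phi(\za)/\kappa_c$ for location-only fits and
$\gamma_c=\za\phi(\za)\{6/\kappa_c+(1+\za^2)/(2\kappa_c^2)\}$ otherwise.
\end{corollary}

\begin{proof}
Under $\hQ$, the variable $W$ in \eqref{eq:W} is standard normal in every
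context, and hence overall. Lemma~\ref{lem:cal} applies, and
conditioning on the test context gives the exact formula. By
Proposition~\ref{prop:gap}, $jg_c(j)\to\gamma_c$, which settles the case
$m_c/m\to\pi_c$.

For random counts, set $g_c(j)=0$ for $j<2$ and let
$M\sim\operatorname{Bin}(m+1,\pi_c)$. The standard identity
$(m+1)\binom mj=(j+1)\binom{m+1}{j+1}$ gives
\[
 (m+1)\,\pi_c\,\E g_c(m_c)=\E\{Mg_c(M-1)\}\longrightarrow\gamma_c.
\]
The limit holds because $M\to\infty$ in probability and the sequence
$jg_c(j-1)$ converges to $\gamma_c$ and is therefore bounded. Summing
over $c$ completes the proof.
\end{proof}

\subsection{Statement and proof of Corollary~\ref*{cor:shared} (shared correction)}
\label{app:shared}

Now let the source outcome in context $c$ be $\N(\mu_c^P,v_c)$ with known
parameters, and write the target mean as $\mu_c=\mu_c^P+\delta_c$.
Let $\overline Z_c$ be the mean target reading in that context, and
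define
\[
 \widehat\delta_c=\frac{\overline Z_c}{\lambda_c}-\mu_c^P,\qquad
 J_c=\frac{m_c\kappa_c}{v_c(1+\kappa_c)},\qquad
 v_\delta=\frac1{\sum_cJ_c},\qquad
 \overline\delta=v_\delta\sum_cJ_c\delta_c .
\]

\begin{corollary}[Shared correction]
\label{cor:shared}
Given counts $m_c\ge2$, maximum likelihood for a common change gives
$\widehat\delta=v_\delta\sum_cJ_c\widehat\delta_c\sim\N(\overline\delta,v_\delta)$.
The fit with means $\mu_c^P+\widehat\delta$ has averaged limiting
coverage $\sum_c\pi_cF(b_c,\omega_c)$, where
\begin{gather*}
 F(b,\omega)=\Phi\left(\frac{\za-b}{\sqrt{1+\omega}}\right)
            -\Phi\left(\frac{-\za-b}{\sqrt{1+\omega}}\right),\\
 b_c=\frac{\delta_c-\overline\delta}{\sqrt{v_c(1+\kappa_c)}},\qquad
 \omega_c=\frac{v_\delta}{v_c(1+\kappa_c)}.
\end{gather*}
Suppose further that $v_c=v$, $\kappa_c=\kappa$, and
$\delta_c=\delta_0+\xi_c/\sqrt m$ with $\sum_c\pi_c\xi_c=0$. Both for
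counts with $m_c/m\to\pi_c$ and after averaging over random counts,
\begin{equation}
 \Delta_m^{\rm shared}=\frac{\za\phi(\za)}m
 \left\{\frac1\kappa+\frac{\sum_c\pi_c\xi_c^2}{v(1+\kappa)}\right\}+o(m^{-1}).
 \label{eq:shared}
\end{equation}
Relative to separate location-only fits,
\[
 \Delta_m^{\rm shared}-\Delta_m^{\rm separate}
 =\frac{\za\phi(\za)}m
 \left\{\frac{\sum_c\pi_c\xi_c^2}{v(1+\kappa)}-\frac{K-1}\kappa\right\}
 +o(m^{-1}).
\]
\end{corollary}

\begin{proof}
The $\widehat\delta_c$ are independent $\N(\delta_c,1/J_c)$ variables,
and the log likelihood of a common change $\delta$ is
$-\frac12\sum_cJ_c(\widehat\delta_c-\delta)^2$ up to a constant. This
gives $\widehat\delta$ and its distribution. In context $c$, use
\eqref{eq:W} with $\hk=\kappa_c$ and
$Y-\hmu\sim\N(\delta_c-\overline\delta,v_c+v_\delta)$. Then
$\operatorname{sign}(\lambda_c)W\sim\N(b_c,1+\omega_c)$, and
Lemma~\ref{lem:cal} gives the exact formula as before.

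The function $F$ is smooth and even in $b$, with
$F_\omega=\frac12F_{bb}=-\za\phi(\za)$ at the origin. Hence
\[
 1-\alpha-F(b,\omega)=\za\phi(\za)(b^2+\omega)+O(b^4+\omega^2).
\]
Under the further assumptions,
\[
 m\omega_c=\frac1\kappa,\qquad
 mb_c^2=\frac{\bigl(\xi_c-\sum_dm_d\xi_d/m\bigr)^2}{v(1+\kappa)}.
\]
The second quantity is bounded uniformly in the counts and tends to
$\xi_c^2/\{v(1+\kappa)\}$ when $m_d/m\to\pi_d$ for all $d$. This proves
\eqref{eq:shared} for such counts, and for random counts by bounded
convergence. Subtracting the expansion in Corollary~\ref{cor:separate}
gives the last formula.
\end{proof}

\end{document}
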